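# Self-certifying Broadcast Dispatch in Microgrids with Finitely Many Battery Loss Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal price cannot dispatch a microgrid with storage, because it leaves batteries indifferent among many schedules. We ask whether another broadcast signal can do the whole job of a price. Each agent should respond continuously to the current signal alone, power balance should certify optimality, and an operator who meters only the imbalance should be able to find the signal. For a single-bus microgrid with linear batteries and strictly concave utilities, we show the following. 1) If battery loss parameters come from a finite public catalog, there is a rule under which a balancing signal always exists, and every balancing signal is exactly welfare-optimal. All other data remain private. 2) For strongly concave utilities, adding a small fixed multiple of the imbalance to the signal reduces the dual gap as $O(1/k)$ and the current imbalance as $O(k^{-1/3})$. Convergence is geometric for rational loss parameters under a regularity condition on demand. 3) On separable signal spaces, and with arbitrary fixed loads, a self-certifying rule exists if and only if the catalog is countable. In particular, none exists when efficiencies range over an interval.

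## Nomenclature

*Sets and indices*

| | |
|---|---|
| $n,\ j,\ t$ | Consumers, devices (generators and batteries), and periods $1,\dots,T$. |
| $\mathcal F_j$ | Feasible injection profiles of device $j$. |
| $\mathcal K$ | Catalog of battery loss types $(\eta,\theta)$. |
| $\mathcal V,\ Z$ | Exchange directions and buffer of the catalog. |

*Variables*

| | |
|---|---|
| $y=\pi+z$ | Signal, split into a price $\pi$ and a point $z\in Z$. |
| $d_n,\ p_j$ | Consumption and injection profiles. |
| $h,\ p,\ r$ | Total load, total injection, and imbalance $r=h-p$. |

*Parameters*

| | |
|---|---|
| $\bar P_j,\ \bar P$ | Power rating of device $j$, and the sum of all ratings. |
| $\ell$ | Fixed net load. |
| $w,\ \alpha$ | Width of the buffer and gain of the operator. |

*Notation:* Profiles are vectors in $\mathbb R^T$, with $T\ge2$ periods of unit length. The unit vectors are $e_t$, the norm $\|\cdot\|$ is Euclidean, and $\Pi_C$ is the projection onto a closed convex set $C$.

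## I. Introduction

In a microgrid supplied by solar generation and batteries, storage tends to equalize prices across periods. Lee, Henriquez-Auba, Poolla and Callaway [1, Remark 5] observed that this defeats price-based control. A battery facing equal prices has many best schedules, and the one it picks need not balance the grid. They therefore turned to a negotiation over quantities. Hirth [2] describes the same difficulty for home batteries under posted prices, and Hsu *et al.* [3] study its analogue for indivisible goods.

In a smooth, strictly convex market, a price does more than encode the optimum. Each agent needs only the current price and its own data. Market clearing certifies optimality. The operator can also find the price by raising it where there is a shortage, a process known as tâtonnement. We ask whether some signal restores all three properties when batteries are present.

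Existing remedies give up either exactness or dependence on the current signal alone. A quadratic penalty makes responses unique [4], and Cummings *et al.* [5] use one to coordinate general separable convex programs with a short broadcast. This is the closest earlier work, and its outcome is approximately optimal. Small penalties are exact for linear programs [6], but Section II-D shows that they are not exact here. Penalizing deviations from a fleet average is exact for identical vehicles [7]. Proximal and ADMM methods [8], [9] are exact for heterogeneous fleets, but each device keeps its previous schedule as a state, so the last broadcast does not determine the dispatch.

Other work addresses ties or fleet structure directly. Drèze [10] supplements rigid prices with rationing, and [11] broadcasts a threshold that breaks ties among loads within one period. Battery ties are harder because they link periods through private constraints. Explicit dispatch policies are known for fleets that only charge or only discharge [12], and polymatroids describe the aggregate flexibility of lossless fleets [13]. To our knowledge, no earlier rule combines the three properties for heterogeneous batteries.

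We keep the usual quadratic penalty for the devices, with any weight, and change the price that is read from the signal. A fixed public map then removes the bias exactly. The contributions are:

1. In Section II, we construct this map for every finite catalog of loss types. We prove that balancing signals exist and that all of them are optimal. For ideal batteries, the map is a sort followed by an isotonic regression.
2. In Section III, we prove that constant-gain tâtonnement converges under this rule when utilities are strongly concave. The bounds apply to the current dispatch, without averaging.
3. In Section IV, we prove that continuous self-certifying rules on separable signal spaces exist exactly for the countable catalogs.

## II. A Self-certifying Broadcast Rule

### A. Welfare maximization model

We use the model of [1], including its non-ideal batteries, and add consumption caps and a fixed net load $\ell\in\mathbb R^T$:

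$$
\max\ \sum_{n,t}U_{n,t}(d_{n,t})\quad\text{s.t.}\quad \sum_n d_n+\ell=\sum_j p_j,\quad 0\le d_{n,t}\le\bar d_{n,t},\quad p_j\in\mathcal F_j. \tag{1}
$$

Each $U_{n,t}$ is strictly concave and continuously differentiable on $[0,\bar d_{n,t}]$. A generator has $\mathcal F_j=\prod_t[0,\bar P^s_{j,t}]$. A battery injects $p_j=p^+-p^-$, where $s_0$ is given and

$$
s_t=\theta s_{t-1}+\sigma^-p_t^--p_t^+/\sigma^+,\qquad 0\le s_t\le\bar S_t,\qquad 0\le p_t^\pm\le\bar P_t^\pm. \tag{2}
$$

Here $\theta,\sigma^\pm\in(0,1]$, and the limits are nonnegative and may vary with time. Model (2) permits simultaneous charging and discharging. This relaxation is harmless at positive prices [1, Appendix A]. The rating $\bar P_j>0$ is an upper bound on all power limits of device $j$.

The *loss type* of a battery is $(\eta,\theta)$, where $\eta=\sigma^+\sigma^-$ is its round-trip efficiency. An ideal battery has type $(1,1)$. All types belong to a nonempty public *catalog* $\mathcal K$. Which type a battery has is private, as are its limits and initial charge.

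A *microgrid* is a feasible instance of (1) with finitely many agents, including at least one consumer and one device. A *best response* to a price $\pi$ maximizes $\sum_t(U_{n,t}(d_{n,t})-\pi_td_{n,t})$ for a consumer and $\pi\cdot p_j$ for a device. The constraints are linear, so the KKT conditions show that a dispatch is optimal if and only if it is balanced and consists of best responses to some price $\pi^\star$. The optimal consumption $d^\star$ is unique.

A *broadcast rule* consists of a metric space of signals and, for every possible agent, a continuous map from signals to that agent's feasible profiles. This map depends only on the agent's own data and the catalog. The rule is *self-certifying* if, in every microgrid,

- **(a)** some signal produces a balanced dispatch, and
- **(b)** every signal that produces a balanced dispatch produces an optimal one.

### B. The rule

Let $\mathcal K$ be finite and fix any $w>0$. The set $\mathcal V$ of *exchange directions* consists of the vectors $\pm e_t$ and

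$$
a\,\theta^se_s-a'\theta^te_t,\qquad s\ne t,\quad(\eta,\theta)\in\mathcal K,\quad a,a'\in\{1,\eta\},
$$

each rescaled so that $\|v\|_\infty=1$. It is finite and symmetric, and its elements satisfy $\|v\|_1\le2$ and $1\le\|v\|^2\le2$.

A *buffer* is a compact convex set $Z\subset\mathbb R^T$ containing $0$ such that

$$
z\in Z,\quad v\in\mathcal V,\quad v\cdot z\le w/2\quad\Longrightarrow\quad z+\tfrac w4v\in Z. \tag{3}
$$

Given a buffer and a signal $y\in\mathbb R^T$, define

$$
z(y)=\Pi_Z(y),\qquad \pi(y)=y-z(y),\qquad p_j(y)=\Pi_{\mathcal F_j}\big(4\bar P_j\,y/w\big). \tag{4}
$$

Device $j$ injects $p_j(y)$. Each consumer takes its unique best response $d_n(\pi(y))$, and all energy is settled at the price $\pi(y)$. These responses are continuous. We write

$$
p(y)=\sum_jp_j(y),\qquad h(\pi)=\ell+\sum_nd_n(\pi),\qquad r(y)=h(\pi(y))-p(y).
$$

### C. Theoretical analysis

Let $R(x)=\max_{z\in Z}x\cdot z$ and $\Lambda=8T\bar P/w$. The optimality condition for a projection says that a decomposition $y=\pi+z$ is the one in (4) if and only if

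$$
z\in Z\quad\text{and}\quad\pi\cdot z=R(\pi). \tag{5}
$$

The total injection $p(y)$ is the gradient of the convex function

$$
F(y)=\sum_j\max_{q\in\mathcal F_j}\Big(y\cdot q-\frac{w}{8\bar P_j}\|q\|^2\Big),
$$

and is Lipschitz with constant $4\bar P/w\le\Lambda$.

**Lemma 1 (Decomposition into exchanges).** *If $q,q'\in\mathcal F_j$, then $q'-q=\sum_i\lambda_iv_i$, where $v_i\in\mathcal V$, $\lambda_i>0$, $q+\lambda_iv_i\in\mathcal F_j$ for each $i$, and $\sum_i\lambda_i\le2T\bar P_j$.*

This is a network flow decomposition, proved in Appendix A.

**Lemma 2 (Existence of a buffer).** *Every finite catalog has a buffer. If all loss parameters are rational, it can be taken to be a polytope. For $\mathcal K=\{(1,1)\}$, the convex hull of the signed permutations of $w(1,2,\dots,T)$ is a buffer.*

**Proof:** Suppose a bounded set $O$, with $0\in\operatorname{conv}O$, satisfies

$$
x\in O,\ v\in\mathcal V,\ v\cdot x<w\quad\Longrightarrow\quad x+\tau v\in O\ \text{ for some }\tau\text{ with }v\cdot(x+\tau v)\ge w. \tag{6}
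$$

Such a $\tau$ is at least $(w-v\cdot x)/2$. Write $z\in\operatorname{conv}O$ as a convex combination of points of $O$, and apply (6) to those with $v\cdot x<w$. This moves $z$ along $v$ by a coefficient of at least $\frac12(w-v\cdot z)_+$. By convexity,

$$
z+\tfrac12(w-v\cdot z)_+\,v\in\operatorname{conv}O.
$$

This property passes to the closure of $\operatorname{conv}O$ and implies (3).

For ideal batteries, $\mathcal V=\{\pm e_t\}\cup\{e_s-e_t:s\ne t\}$. Let $O$ be the set of signed permutations. For $x\in O$, the number $v\cdot x$ is a nonzero integer multiple of $w$. If it is less than $w$, it is therefore at most $-w$. The reflection of $x$ in $v^\perp$ lies in $O$ and gives (6).

Appendix B constructs $O$ for any finite catalog and shows that it is finite in the rational case. $\square$

**Lemma 3 (Responses are exactly profit-maximizing).** *For every signal $y$, we have $p_j(y)=p_j(z(y))$, and this profile is a best response to $\pi(y)$. Moreover,*

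$$
z(y)+\frac{q-p(y)}{\Lambda}\in Z\qquad\text{for all }q\in\textstyle\sum_j\mathcal F_j. \tag{7}
$$

**Proof:** Put $z=z(y)$, $\pi=\pi(y)$ and $b=p_j(z)$. The projection defining $b$ satisfies

$$
(4\bar P_jz/w-b)\cdot(b'-b)\le0\qquad\text{for all }b'\in\mathcal F_j. \tag{8}
$$

Fix $b'\in\mathcal F_j$ and decompose $b'-b$ by Lemma 1. Applying (8) to the point $b+\lambda_iv_i$ gives

$$
v_i\cdot z\le\frac{w}{4\bar P_j}\,v_i\cdot b\le\frac w2,
$$

because $\|v_i\|_1\le2$ and $\|b\|_\infty\le\bar P_j$. Hence $z+\frac w4v_i\in Z$ by (3). Average these points with weights $\lambda_i/(2T\bar P_j)$, putting the remaining weight on $z$. This yields

$$
z+\frac{w}{8T\bar P_j}(b'-b)\in Z. \tag{9}
$$

By (5), $z$ maximizes the inner product with $\pi$ over $Z$. Thus $\pi\cdot(b'-b)\le0$, and $b$ is a best response. Adding $4\bar P_j/w$ times this inequality to (8) gives (8) with $y$ in place of $z$, so $b=p_j(y)$. Averaging (9) over devices with weights $\bar P_j/\bar P$ gives (7). $\square$

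**Lemma 4 (Every tie can be resolved).** *Let $q$ be a sum of best responses to a price $\pi$, one for each device. Then some signal $y$ has $\pi(y)=\pi$ and $p(y)=q$.*

**Proof:** Let $z$ minimize $F(z)-q\cdot z$ over the face $Z^\pi=\{z\in Z:\pi\cdot z=R(\pi)\}$, and put $y=\pi+z$. By (5) and Lemma 3, $\pi(y)=\pi$ and $p(y)=p(z)$.

Both $q$ and $p(y)$ are sums of best responses, so $\pi\cdot(q-p(y))=0$. The point in (7) therefore lies in $Z^\pi$. First-order optimality of $z$ in the direction of that point gives $(p(y)-q)\cdot(q-p(y))\ge0$. Hence $p(y)=q$. $\square$

**Theorem 5 (Self-certification).** *For every finite catalog, every $w>0$ and every buffer, rule (4) is self-certifying. At every signal $y$, each agent takes a best response to the settlement price $\pi(y)$.*

**Proof:** The second statement follows from Lemma 3 and implies (b). For (a), apply Lemma 4 to an optimal price $\pi^\star$ and the optimal total injection. At the resulting signal the consumers choose $d^\star$, so the dispatch is balanced. $\square$

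### D. Example with ideal batteries

For the buffer of signed permutations, $R$ is a sorted $\ell_1$ norm and $\pi(y)$ is its proximal map, known in statistics from SLOPE [14]. It is computed as follows:

1. Sort the numbers $|y_t|$ in decreasing order and subtract $w(T,T-1,\dots,1)$.
2. Take the nearest nonincreasing sequence and replace its negative entries by zero.
3. Restore the original order and signs.

Periods with nearby signals thus receive exactly the same price. The differences between their signals tell the batteries how to break the tie.

Take $T=2$, $\ell=0$, and one consumer with $U_t(d)=10d-d^2/2$ on $[0,10]$. Solar availability is $(8,0)$, and an empty ideal battery has capacity and power limits $8$. Both ratings are $8$. The optimum stores $4$ units at the price $(6,6)$. At that price, every amount in $[0,8]$ is a best response.

Let $0<w\le8$. Under (4), the signal $y=(6+11w/8,\ 6+13w/8)$ has price $(6,6)$. The battery stores $16(y_2-y_1)/w=4$ units, which is optimal.

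Ordinary quadratic regularization uses the same device responses but charges the consumer $y$. It balances with $128/(w+32)$ units stored, which is suboptimal for every such $w$.

## III. Finding the Signal from the Imbalance

In this section each $U_{n,t}$ is strongly concave with modulus $m_{n,t}>0$. Then $h$ is Lipschitz with constant $L=\max_t\sum_n1/m_{n,t}$. To choose its gain, the operator needs only upper bounds on $L$ and $\bar P$.

### A. Iterative algorithm

> **Algorithm 1: Buffered tâtonnement.**
>
> **Initialization:** Choose $0<\alpha\le1/\max(L,\Lambda)$ and set $y^0=0$.
>
> **For** $k=0,1,2,\dots$: broadcast $y^k$, observe the total scheduled imbalance $r^k=r(y^k)$, and set $y^{k+1}=y^k+\alpha r^k$.

Write $\pi^k=\pi(y^k)$. The Lagrangian dual of (1) is

$$
D(x)=G(x)+\max_{q\in\sum_j\mathcal F_j}x\cdot q,\qquad G(x)=\sum_{n,t}\max_{0\le d\le\bar d_{n,t}}\big(U_{n,t}(d)-x_td\big)-\ell\cdot x.
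$$

The function $G$ is convex with gradient $-h$. The minimum $D^\star=D(\pi^\star)$ is the optimal welfare. Fix an optimal price $\pi^\star$ and set

$$
A=\tfrac12\|\pi^\star\|^2+R(\pi^\star),\qquad\rho=\sqrt{8A}+\operatorname{diam}Z.
$$

### B. Convergence

Algorithm 1 is mirror descent on $D$ with the mirror map $\psi=\frac12\|\cdot\|^2+R$. Viewing tâtonnement as mirror descent follows [15], and nonsmooth maps of this form appear in linearized Bregman methods [16]. The dual $D$ has kinks at battery ties, but (7) shows that the kinks of $\psi$ dominate them. This lets us use the relative smoothness argument of [17]–[19].

By (5), the Bregman distance of $\psi$ is

$$
\begin{aligned}
E(x,y)&=\psi(x)-\psi(\pi(y))-y\cdot(x-\pi(y))\\
&=\tfrac12\|x-\pi(y)\|^2+\big[R(x)-x\cdot z(y)\big],
\end{aligned} \tag{10}
$$

where the bracket is nonnegative.

**Lemma 6 (One-step inequality).** *For all $x\in\mathbb R^T$ and $k\ge0$,*

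$$
\alpha\big(D(\pi^{k+1})-D(x)\big)\le E(x,y^k)-E(x,y^{k+1}). \tag{11}
$$

**Proof:** Since $p(y^k)$ is a sum of best responses to $\pi^k$,

$$
D(x)-D(\pi^k)+r^k\cdot(x-\pi^k)=\big[G(x)-G(\pi^k)+h(\pi^k)\cdot(x-\pi^k)\big]+\max_q x\cdot\big(q-p(y^k)\big).
$$

The first term lies between $0$ and $\frac L2\|x-\pi^k\|^2$. By (7), the second lies between $0$ and $\Lambda(R(x)-x\cdot z(y^k))$. Hence

$$
0\le D(x)-D(\pi^k)+r^k\cdot(x-\pi^k)\le E(x,y^k)/\alpha.
$$

Use the upper bound at $\pi^{k+1}$ and the lower bound at $x$ to obtain

$$
\alpha\big(D(\pi^{k+1})-D(x)\big)\le(y^{k+1}-y^k)\cdot(x-\pi^{k+1})+E(\pi^{k+1},y^k).
$$

By the first line of (10), the right side equals $E(x,y^k)-E(x,y^{k+1})$. $\square$

**Lemma 7 (Dual gap and price movement).** *Any two signals of Algorithm 1 are within distance $\rho$. For $k\ge1$,*

$$
D(\pi^k)-D^\star\le\frac{A}{\alpha k},\qquad\sum_{i\ge k}\|\pi^{i+1}-\pi^i\|^2\le\frac{2A}{k}.
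$$

**Proof:** Taking $x=\pi^k$ in (11) gives

$$
\tfrac12\|\pi^{k+1}-\pi^k\|^2\le\alpha\big(D(\pi^k)-D(\pi^{k+1})\big), \tag{12}
$$

so $D(\pi^k)$ is nonincreasing. Now take $x=\pi^\star$ in (11) and sum, using $E(\pi^\star,0)=A$. This gives the first bound, and summing (12) gives the second. It also gives $E(\pi^\star,y^k)\le A$, so $\|\pi^k-\pi^\star\|\le\sqrt{2A}$. The distance bound follows because $y^k-\pi^k\in Z$. $\square$

The difficulty identified in [1] is that an accurate price can coexist with a large imbalance. The imbalance therefore needs a separate argument.

**Lemma 8 (Vanishing imbalance).** *For $k\ge8$, we have $\|r^k\|\le12\rho/(\alpha k^{1/3})$.*

**Proof:** Put $J=\lfloor k^{1/3}\rfloor\ge\frac23k^{1/3}$, so that $k-2J\ge k/2$. Write $h^i=h(\pi^i)$. By Lemma 7 and the Cauchy–Schwarz inequality,

$$
\omega:=\sum_{i=k-2J}^{k-1}\|h^{i+1}-h^i\|\le L\sqrt{8AJ/k}\le\frac{\rho}{\alpha k^{1/3}}.
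$$

We may assume $\|r^k\|>2\omega$, since otherwise we are done.

The map $y\mapsto y-\alpha p(y)$ is nonexpansive, because $F$ is convex with $(1/\alpha)$-Lipschitz gradient. Applying this to $y^i$ and $y^{i+1}$ gives $\|r^{i+1}\|\le\|r^i\|+\|h^{i+1}-h^i\|$. Therefore

$$
\|r^i\|\ge\|r^k\|/2>\omega\qquad\text{for }k-2J\le i\le k. \tag{13}
$$

Smoothness of $F$ also gives

$$
\tfrac\alpha2\|r^i\|^2\le F(y^i)-F(y^{i+1})+h^i\cdot(y^{i+1}-y^i).
$$

For $k-2J\le a<k$, let $\tau_a=\sum_{i=a}^{k-1}\|r^i\|^2>0$. Sum the last inequality from $a$ to $k-1$. Convexity of $F$ at $y^a$ and summation by parts yield

$$
\tfrac\alpha2\tau_a\le r^a\cdot(y^k-y^a)+\sum_{i=a+1}^{k-1}(h^i-h^{i-1})\cdot(y^k-y^i)\le\rho(\|r^a\|+\omega)\le2\rho\|r^a\|.
$$

Put $C=4\rho/\alpha$. For $a\le k-2$ we obtain $\tau_a-\tau_{a+1}\ge\tau_a^2/C^2$, and hence $1/\tau_{a+1}-1/\tau_a\ge1/C^2$. Summing over $J$ values of $a$ gives $\tau_{k-J}\le C^2/J$.

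On the other hand, (13) gives $\tau_{k-J}\ge J\|r^k\|^2/4$. Thus $\|r^k\|\le2C/J\le12\rho/(\alpha k^{1/3})$. $\square$

**Theorem 9 (Optimality of Algorithm 1).** *Let the catalog be finite and the utilities strongly concave.*

*(i) Every limit point of the dispatch is optimal, and for $k\ge8$,*

$$
D(\pi^k)-D^\star\le\frac{A}{\alpha k},\qquad\sum_n\|d_n(\pi^k)-d_n^\star\|^2\le\frac{2LA}{\alpha k},\qquad\|r^k\|\le\frac{12\rho}{\alpha k^{1/3}}.
$$

*(ii) Suppose also that $Z$ is a polytope and that, in each period $t$, some consumer with Lipschitz marginal utility has $0<d^\star_{n,t}<\bar d_{n,t}$. Then the signal converges geometrically to a balancing signal, and the individual schedules converge geometrically to an optimal dispatch.*

**Proof:** (i) In $D(\pi^k)$, bound the device term below by its value at the optimal total injection $p^\star=h(\pi^\star)$. Strong concavity of each consumer's problem then gives

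$$
D(\pi^k)\ge D^\star+\sum_{n,t}\frac{m_{n,t}}2\big(d_{n,t}(\pi^k)-d^\star_{n,t}\big)^2.
$$

Since $m_{n,t}\ge1/L$, the three bounds follow from Lemmas 7 and 8. The signals are bounded and $r^k\to0$. By continuity, every limit point of the dispatch is produced by a balancing signal, so it is optimal by Theorem 5.

(ii) The assumption on the consumers makes $G$ strongly convex near $\pi^\star$, with some modulus $\mu>0$. For $x$ near $\pi^\star$,

$$
D(x)-D^\star\ge G(x)-G(\pi^\star)+p^\star\cdot(x-\pi^\star)\ge\tfrac\mu2\|x-\pi^\star\|^2.
$$

Hence $\pi^\star$ is the unique minimizer of the convex function $D$, and $\pi^k\to\pi^\star$.

Because $Z$ is a polytope, $Z^{\pi^k}\subseteq Z^{\pi^\star}$ for all large $k$. Then $E(\pi^\star,y^k)=\frac12\|\pi^k-\pi^\star\|^2$, and (11) gives

$$
(1+\alpha\mu)\|\pi^{k+1}-\pi^\star\|^2\le\|\pi^k-\pi^\star\|^2. \tag{14}
$$

Let $Y=\{y:p(y)=p^\star\}$, which is nonempty by Lemma 4. The graph of $p$ is a finite union of polyhedra. For such a map, Robinson's theorem [20] gives a constant $C$ with

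$$
\operatorname{dist}(y,Y)\le C\|p(y)-p^\star\|
$$

whenever $\|p(y)-p^\star\|$ is small enough. After enlarging $C$, this holds at all our signals, which are bounded, and $C>\alpha$.

For $y'\in Y$, cocoercivity of $\nabla F$ gives $(p(y)-p^\star)\cdot(y-y')\ge\alpha\|p(y)-p^\star\|^2$. The step $y\mapsto y-\alpha(p(y)-p^\star)$ therefore reduces the squared distance to $Y$ by at least $\alpha^2\|p(y)-p^\star\|^2$. The actual step differs from it by $\alpha(h(\pi^k)-h(\pi^\star))$, so

$$
\operatorname{dist}(y^{k+1},Y)\le\sqrt{1-\alpha^2/C^2}\ \operatorname{dist}(y^k,Y)+\|\pi^k-\pi^\star\|.
$$

Together with (14), this shows that $\operatorname{dist}(y^k,Y)$ and $r^k$ decay geometrically. Since $y^{k+1}-y^k=\alpha r^k$, the signal converges geometrically to a balancing signal. All responses are Lipschitz in the signal, which completes the proof. $\square$

For ideal batteries, $R(\pi^\star)\le wT\|\pi^\star\|_1$ and $\operatorname{diam}Z\le2wT^{3/2}$. With the largest allowed gain, the constants in (i) are then polynomial in $T$. The population enters them only through $\pi^\star$, $L$ and $\bar P$. Replicating a microgrid $N$ times and dividing the gain by $N$ leaves the sequence of signals unchanged.

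## IV. Catalogs That Admit a Self-certifying Rule

Rule (4) handles a continuum of private capacities, power limits and initial charges. We now show that no rule on a separable signal space handles a continuum of loss types. We do not assume that the signal contains a price.

A *test battery with yield* $g\in(0,1]$ withholds an amount $c\in[0,1]$ in period 1, injects any amount in $[0,gc]$ in period 2, and is inactive afterwards. A loss type $(\eta,\theta)$, realized with $\sigma^+=1$ and $\sigma^-=\eta$, provides two of them:

- An empty battery that may charge one unit in period 1 and discharge in period 2. Its first injection is $-c$, and $g=\eta\theta$.
- A battery with $s_0=1/\theta$ that may only discharge, in periods 1 and 2. Its first injection is $1-c$, and $g=\theta$.

Fix one test battery for each available yield. Fix also a *test consumer* with $U_t(d)=3d-d^2/2$ on $[0,3]$. Given a rule, let $c_g(y)$ be the amount withheld at signal $y$, and let $d_2(y)$ be the test consumer's consumption in period 2. Define

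$$
\Omega_g=\{y:\ 0<c_g(y)<1,\ \ d_2(y)<3\}.
$$

**Lemma 10 (Each yield needs its own signals).** *For a self-certifying rule, the sets $\Omega_g$ are open, nonempty and pairwise disjoint.*

**Proof:** They are open by continuity of the responses.

At the price $(g,1,\dots,1)$, the test consumer chooses $(3-g,2,\dots,2)$. For the battery with yield $g$, withholding $1/2$ and injecting $g/2$ in period 2 is a best response. Form a microgrid from these two agents, and choose $\ell$ to balance these profiles. This dispatch is optimal. It is the only optimum, because consumption is unique and balance determines the battery's profile. By (a) and (b), some signal produces it, and that signal lies in $\Omega_g$.

Suppose $y\in\Omega_g\cap\Omega_{g'}$ with $g<g'$. Form a microgrid from the test consumer and both batteries, and choose $\ell$ so that $y$ balances it. By (b), the dispatch at $y$ is optimal. Now decrease $c_g$ and increase $c_{g'}$ by the same small $\varepsilon>0$. Period 1 remains balanced, and the energy available in period 2 rises by $(g'-g)\varepsilon$. Since $d_2(y)<3$, the consumer can use some of it and strictly gains. This is a contradiction. $\square$

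**Theorem 11 (Characterization).** *A catalog admits a self-certifying broadcast rule on a separable metric space if and only if it is finite or countably infinite.*

**Proof:** If $\mathcal K$ is uncountable, then at least one of $\eta\theta$ and $\theta$ takes uncountably many values on it. Lemma 10 would give uncountably many disjoint nonempty open sets, which a separable space cannot contain.

If $\mathcal K$ is countable, let $Z_i$ be a buffer for its $i$-th type alone. Group the batteries by type, and place the generators in the first group. Take as signal space

$$
\big\{(\pi,z_1,z_2,\dots):\ z_i\in Z_i^{\pi}\text{ for every }i\big\}\subset\mathbb R^T\times\prod_iZ_i,
$$

which is separable and metrizable in the product topology. Consumers respond to $\pi$, and a device in group $i$ injects $p_j(\pi+z_i)$.

By Lemma 3, all agents take best responses to $\pi$, which gives (b). For (a), take $\pi=\pi^\star$ and apply Lemma 4 to each nonempty group and its total injection in an optimal dispatch. Choose the remaining $z_i\in Z_i^{\pi^\star}$ arbitrarily. $\square$

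## V. Conclusions

The failure of prices found in [1] can be repaired without negotiated quantities and without memory in the devices. For a finite catalog of loss types, subtracting from the signal its projection onto a buffer gives a price to which every response is exactly optimal. Balance then certifies the optimum. With strongly concave utilities, the operator approaches that optimum by integrating the imbalance. For an uncountable catalog, no continuous rule on a separable signal space is self-certifying.

Several limitations remain. First, agents are price takers, and we do not study manipulation of the iteration. Second, the model is deterministic and has one bus. Third, intermediate schedules are only approximately balanced, and we do not know whether the exponent $1/3$ in Theorem 9 is sharp. Fourth, the buffer has a closed form only for ideal batteries. For lossy catalogs we give no polynomial bound on its size or on the cost of projecting onto it. Lastly, the impossibility result concerns exact certification with arbitrary fixed loads and time-varying limits. It does not exclude approximate rules or devices with memory.

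## Appendix A: Exchanges for Non-ideal Batteries

We prove Lemma 1. For a generator, change one coordinate at a time.

For a battery, multiply the state equation in (2) by $\theta^{-t}$. It becomes flow conservation at node $t$ of a network with nodes $1,\dots,T$ and a ground node. The arcs carry

- $\theta^{-t}\sigma^-p_t^-$ from ground to $t$,
- $\theta^{-t}p_t^+/\sigma^+$ from $t$ to ground, and
- $\theta^{-t}s_t$ from $t$ to $t+1$, or to ground when $t=T$.

The other constraints are bounds on individual arcs.

Choose flows realizing $q$ and $q'$. They share $s_0$, so their difference is a circulation. By the flow decomposition theorem, it is a sum of simple cycle flows, each agreeing in sign with the difference on every arc it uses. Adding any one of them to the first flow preserves all bounds.

Deleting the ground node leaves a path, so each cycle uses exactly two ground arcs. One unit sent from $t$ to ground raises the injection by $\eta\theta^t/\sigma^-$ if it uses the discharge arc, and by $\theta^t/\sigma^-$ if it reverses the charge arc. The arc carrying $s_T$ does not affect injections. The effect of a cycle on the injection profile is therefore either zero or $\lambda v$, with $\lambda>0$ and $v\in\mathcal V$.

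Since $\|v\|_\infty=1$, the coefficient $\lambda$ is at most the $\ell_1$ norm of the change that the cycle makes in $(p^+,p^-)$. The signs agree, so these norms add up to the $\ell_1$ norm of the total change in $(p^+,p^-)$. This is at most $2T\bar P_j$. $\square$

## Appendix B: Buffers for Finite Catalogs

We complete the proof of Lemma 2. The boundedness argument is a version of the perceptron cycling theorem [21] and of the boundedness of successive projections onto finitely many hyperplanes [22], [23]. We prove the form that we need.

For $v\in\mathcal V$, let $\Phi_v(x)=x+mwv$, where $m$ is the unique integer such that

$$
w\le v\cdot\Phi_v(x)<w+w\|v\|^2.
$$

Let $O$ consist of $0$ and its images under all finite compositions of these maps. Then $O$ satisfies (6). If the catalog is rational, $O$ lies in a discrete lattice, so it is finite once it is bounded.

To prove boundedness, write $\Phi_v(x)=Q_vx+\xi$. Here $Q_v$ is the orthogonal projection onto $v^\perp$, and $\xi$ is a multiple of $v$ with $\|\xi\|\le3w$. Call any affine map $x\mapsto Q_vx+\xi$, with such a fixed $\xi$, a *step in direction $v$*. Every point of $O$ is the image of $0$ under a composition of steps. Only finitely many subspaces are spanned by subsets of $\mathcal V$, so the following claim suffices.

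*Claim. For each such subspace $X$ there are $M_X<\infty$ and $\kappa_X<1$ such that every composition $x\mapsto Qx+u$ of steps whose directions span $X$ satisfies $\|u\|\le M_X$, and $\|Qx\|\le\kappa_X\|x\|$ for $x\in X$.*

Note that $u\in X$, and that $Q$ preserves $X$, fixes $X^\perp$ and is nonexpansive. We use induction on $\dim X$. The case $X=\{0\}$ is trivial. Let $M$ be the largest constant $M_Y$ over the proper subspaces $Y\subset X$ spanned by subsets of $\mathcal V$.

Read the composition in order of application, and close a block as soon as the directions in it span $X$. This gives at least one complete block, followed by a possibly empty remainder whose directions span a proper subspace.

A complete block consists of a composition spanning a hyperplane $Y$ of $X$, followed by one step in a direction $v\notin Y$. Its offset has norm at most $M+3w$. Let $\nu$ be a unit normal to $Y$ in $X$. By induction, the linear part of the composition spanning $Y$ maps the unit ball of $X$ into the compact set

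$$
\big\{x'+a\nu:\ x'\in Y,\ |a|\le1,\ \|x'\|\le\kappa_Y\sqrt{1-a^2}\big\}.
$$

This set lies in the unit ball and meets the unit sphere only at $\pm\nu$. Also $\|Q_v\nu\|<1$, since $v\cdot\nu\ne0$. The maximum of $\|Q_vx\|$ over the set is therefore less than one.

Let $\kappa_X<1$ be the largest such maximum over the finitely many pairs $(Y,v)$. The linear part of every complete block contracts $X$ by this factor, and hence so does $Q$. Summing the offsets of the blocks and the remainder gives

$$
\|u\|\le\frac{M+3w}{1-\kappa_X}+M.
$$

This proves the claim. $\square$
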